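# Trading Sensors for Time in the Data-Driven Allocation of Vaccines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a given set of sensor nodes must watch a susceptible-infected-susceptible (SIS) outbreak before the unknown contact rates are fixed up to finitely many alternatives. For every strongly connected network and almost every outbreak, the answer is governed by a cut ratio $\kappa$, the largest number of unknowns in a region per node through which that region is seen. With $k$ sensors, $\kappa$ samples per sensor are necessary and $(1+\ln k)\kappa$ are sufficient. The logarithm cannot be removed in general, but at most $k$ further sensors reduce the bound to $2\kappa$. A closely related ratio bounds from below the time needed by robust vaccine allocation to attain the full-knowledge optimum. On networks with two-way links, or with in-degrees at least two, exactly optimal allocation therefore needs as many sensors and samples as identification, up to constant factors.

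## I. Introduction

Models of spreading processes on networks are widely used to decide where protection resources should go. When the contact rates are known, the allocation that eradicates an SIS epidemic fastest can be found by geometric programming [2]. In practice, the rates must be inferred from time series collected at a few nodes.

Our starting point is the work of Han, Preciado, Nowzari, and Pappas [1], who allocate vaccines against the worst network that is coherent with such data. Their simulations vary the observation period and the number of sensors separately, and suggest that a good allocation can be found without identifying the network. This raises two questions. At what rate can sensors be exchanged for time? And can the robust allocation become *optimal* much earlier than the network becomes identifiable?

Reconstruction of SIS networks from observations of every node is studied in [3], [4]. With hidden nodes, graph conditions for identifiability are known for externally excited linear [5] and nonlinear [6], [7] networks. These conditions take the input-output behavior as given and do not count samples. For a single experiment, Boullé et al. [8] prove a zero-one law for linearly parameterized systems, which leaves a rank condition to be checked for each model. Sontag [9] bounds the number of experiments by the number of parameters, without reference to a graph. Closest in spirit is the work of Pequito et al. [10], who use graph partitions to trade driver nodes against time-to-control. The dual of their problem is to recover the state of a known linear system. Here the system is unknown as well, and its linearization is not identifiable as soon as one node is hidden.

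We show that the number of samples behaves like the congestion of a flow that carries every unknown to a sensor. The main step is to prove that, if the network is divided into regions that each drain to one sensor, then each sensor needs only as many samples as its region has unknowns. This holds although the regions infect one another and no input is applied. Confluent flows [11] then convert this statement into cut bounds. To our knowledge, these are the first bounds of this kind for an unknown nonlinear network with hidden nodes.

Section II fixes notation and states the problem. Section III contains the main results, and Section IV evaluates them on several networks. The longer proofs are in the Appendix.

## II. Preliminaries & Problem Definition

### A. Graph-Theoretic Nomenclature

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed graph with $n\ge2$ nodes and no self-loops. We write $\mathcal N_i$ for the in-neighbors of $i$, and put $\nu_i=|\mathcal N_i|$. A set $S\subseteq\mathcal V$ of $k\ge1$ nodes carries sensors, and the other nodes are *hidden*.

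For nonempty $U\subseteq\mathcal V$, let $\partial U$ consist of the nodes of $U$ that are sensors or have an out-neighbor outside $U$. This set is nonempty. Define $w(U)=\sum_{i\in U}(\nu_i+1)$, $N=w(\mathcal V)=|\mathcal E|+n$, and
$$
\kappa(S)=\max_U\frac{\sum_{i\in U}(\nu_i+1)}{|\partial U|},\qquad
\kappa^-(S)=\max_U\frac{\sum_{i\in U}(\nu_i-1)}{|\partial U|}.
$$
The choice $U=\mathcal V$ gives $\kappa(S)\ge N/k$.

**Definition 1** (Catchment Partition)**.** A partition $\{V_s\}_{s\in S}$ of $\mathcal V$ is a *catchment partition* if $s\in V_s$ and every node of $V_s$ has a directed path to $s$ inside $V_s$.

### B. SIS Model with Hidden Nodes

As in [1], the infected fractions evolve during the observation period according to
$$
p_i(t+1)=(1-\delta_i^0)p_i(t)+(1-p_i(t))\Big\{1-\prod_{j\in\mathcal N_i}[1-\beta_{ij}p_j(t)]\Big\}. \tag{1}
$$
The graph and the natural recovery rates $\delta_i^0$ are known. The matrix $B=[\beta_{ij}]$, which vanishes off $\mathcal E$, and the state $\mathbf p(0)$ are unknown. Thus node $i$ owns $\nu_i+1$ unknowns: its incoming rates and its initial value. The data are the value of the polynomial map
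$$
\Phi_{S,T}(B,\mathbf p(0))=\big(p_s(t)\big)_{s\in S,\ 0\le t\le T}.
$$
A statement holds for a *generic outbreak* if it holds for almost every $(B,\mathbf p(0),\boldsymbol\delta^0)\in(0,1)^{N+n}$.

**Lemma 2.** *If some $N\times N$ minor of the Jacobian of $\Phi_{S,T}$ is a nonzero polynomial in $(B,\mathbf p(0),\boldsymbol\delta^0)$, then the data of a generic outbreak have finitely many preimages. Otherwise they have infinitely many.*

*Proof.* In the first case, fix $\boldsymbol\delta^0$ for which the minor does not vanish identically, and let $\Sigma\subset\mathbb C^N$ be its zero set. Then $\dim\Phi(\Sigma)<N=\dim\Phi(\mathbb C^N)$, so some polynomial $q$ vanishes on $\Phi(\Sigma)$ while $q\circ\Phi\not\equiv0$. Where $q\circ\Phi\ne0$, the fiber misses $\Sigma$. It is therefore discrete and algebraic, hence finite. The second case follows from the constant rank theorem. ∎

The *identification time* $T_{\rm id}(S)$ is the least $T$ for which the first case holds. It depends only on $\mathcal G$ and $S$, and corresponds to $T_{\rm id}(S)+1$ samples per sensor.

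### C. Problem Formulation

An allocation is a vector $\mathbf d$ of complementary recovery rates, with $d_i\in[\underline d_i,1-\delta_i^0]$ and $\underline d_i>0$. It is *interior* if no $d_i$ is at an endpoint. It is feasible if $\sum_i\gamma_ig_i(d_i)\le C$, where $\gamma_i>0$ are prices and $C>0$ is the budget. The fixed functions $g_i$ are $C^2$, with $g_i'<0$ and $g_i(1-\delta_i^0)=0$.

The *prior box* is a product of closed intervals in $(0,1)$, one for each edge, with the true rates in its interior. Let $\Delta$ be the set of matrices in this box that reproduce the data from some initial state in $[0,1]^n$. This is the uncertainty set of [1] before relaxation. With $\rho$ the spectral radius and minima taken over feasible allocations, put
$$
\rho_{\rm opt}=\min_{\mathbf d}\rho(B+\operatorname{diag}\mathbf d),\qquad
\rho_{\rm wor}=\min_{\mathbf d}\sup_{B'\in\Delta}\rho(B'+\operatorname{diag}\mathbf d).
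$$

**Problem 3** (Sensors versus time)**.** *Given $\mathcal G$ and $S$, find how large $T$ must be for* (i) *the data to leave finitely many networks, and* (ii) *the guarantee $\rho_{\rm wor}$ to equal $\rho_{\rm opt}$.*

## III. The Trade-Off Between Sensors and Time

### A. Time to Identify the Network

The lower bound expresses the fact that a region is seen only through its boundary.

**Lemma 4.** *Suppose two outbreaks differ only in the unknowns owned by $U$ and agree on $\partial U$ for $0\le t\le T$. Then they produce the same data. Consequently, $T_{\rm id}(S)+1\ge\kappa(S)$.*

*Proof.* Every in-neighbor of a node outside $U$ lies outside $U$ or in $\partial U$. By induction on $t$, the outbreaks agree outside $U$. The sensors in $U$ belong to $\partial U$, which proves the first claim.

If $w(U)>(T+1)|\partial U|$, the map from the unknowns of $U$ to these boundary values has a level set of positive dimension through a generic point. Hence $T<T_{\rm id}(S)$. ∎

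The next proposition is the central step in the opposite direction.

**Proposition 5.** *For every catchment partition, $T_{\rm id}(S)+1\le\max_{s\in S}w(V_s)$.*

*Proof.* See Appendix B. ∎

To find good partitions, give node $i$ the demand $\nu_i+1$ and regard the sensors as sinks. A *routing* is a fractional flow that carries all demands along the edges to the sinks. The *load* of a node is its demand plus its inflow.

**Lemma 6.** *The least possible maximum load of a routing is $\kappa(S)$.*

*Proof.* All demand of $U$ passes through $\partial U$, so some load is at least $\kappa$.

Conversely, replace each node $i$ by an arc $i^-\to i^+$ of capacity $\kappa$, and each edge $j\to i$ by an arc $j^+\to i^-$ of infinite capacity. Join a source to every $i^-$ with capacity $\nu_i+1$. Join every $s^+$, $s\in S$, to a terminal with infinite capacity. For a finite cut, let $U$ be the set of $i$ with $i^-$ on the source side. The cut contains $i^-\to i^+$ for each $i\in\partial U$, so its capacity is at least $w(\mathcal V\setminus U)+\kappa|\partial U|\ge N$. Take a maximum flow and stop each of its paths at the first sensor. ∎

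In particular, $\kappa(S)$ can be computed in polynomial time. The following lemma adapts the rounding method of [11], from which we take the cycle-cancelling step, to the case where new sinks may be opened.

**Lemma 7.** *For every integer $r\ge1$, one can add at most $r$ sensors to $S$ and obtain a catchment partition whose parts have weight at most $\kappa(S)+N/r$.*

*Proof.* Put $\kappa=\kappa(S)$ and $\tau=N/r$. We grow the parts from $V_s=\{s\}$, treating each as a single sink with demand $w(V_s)$ and merging parallel arcs. We maintain a routing with load at most $\kappa$ at unassigned nodes and at most $\kappa+\tau$ at sinks. Lemma 6 provides the first one. Before each step, shrink the support of the routing as far as possible without raising any load. The routing is then acyclic.

While unassigned nodes remain, we claim that one of the following holds:

1. some unassigned $v$ sends all its flow directly to one sink $s$;
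2. some sink $s$ receives flow from exactly one node $v$.

Otherwise, we can walk indefinitely in the support, leaving unassigned nodes forward along an arc and sinks backward along an arc, without using an arc twice in succession. The first repeated vertex closes a cycle. Subtract the smallest forward flow on this cycle from its forward arcs, and add it to its backward arcs. This preserves conservation, raises no load, and shrinks the support, a contradiction.

In case 1, merge $v$ into $V_s$. The load of $s$ is unchanged.

In case 2, stop at $v$ all flow paths that meet $v$, so that $s$ has no inflow. If $w(V_s)<\tau$, merge $v$ into $V_s$, which gives a load of at most $\tau+\kappa$. Otherwise, make $v$ a new sensor. The sink $s$ then never receives flow again, so each new sensor is charged to a different part of weight at least $\tau$. There are at most $N/\tau=r$ such parts. ∎

**Theorem 8.** *For every strongly connected $\mathcal G$ and every set $S$ of $k$ sensors,*
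$$
\kappa(S)\le T_{\rm id}(S)+1\le(1+\ln k)\,\kappa(S).
$$
*For every integer $r\ge1$, some $S'\supseteq S$ with $|S'|\le k+r$ satisfies $T_{\rm id}(S')+1\le\kappa(S)+N/r$. For $r=k$, this is at most $2\kappa(S)$.*

*Proof.* The lower bound is Lemma 4. For the upper bound, apply Proposition 5 to the partition given by Lemma 6 and Proposition 13(a) in Appendix A. The remaining claims follow from Proposition 5, Lemma 7, and $\kappa(S)\ge N/k$. ∎

Lemma 4 remains valid under any known schedule of time-varying recovery rates. No such experiment can therefore improve on passive observation by more than a factor of $1+\ln k$.

### B. Time to Allocate Optimally

Some changes of $B$ do not matter for allocation, since a diagonal similarity preserves $\rho(B+\operatorname{diag}\mathbf d)$ for all $\mathbf d$. Generically there are no others, even to first order. The next lemma is an infinitesimal counterpart, for arbitrary sparsity patterns, of results on matrices with equal principal minors [13].

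**Lemma 9.** *For almost every $B$, the following holds. Let $H$ be supported on $\mathcal E$, and suppose that the derivative of $\rho(B+\operatorname{diag}\mathbf d)$ in the direction $H$ vanishes for a set of $\mathbf d\in\mathbb R^n_{++}$ of positive measure. Then, for some $\boldsymbol\phi\in\mathbb R^n$,*
$$
H_{ij}=\beta_{ij}(\phi_i-\phi_j). \tag{2}
$$

*Proof.* See Appendix C. ∎

Call $(\boldsymbol\gamma,C)$ *regular* if all allocations attaining $\rho_{\rm opt}$ are interior.

**Theorem 10.** *The following hold for a generic outbreak.*

(a) *If $T\ge T_{\rm id}(S)$, then $\Delta$ is finite. For all sufficiently narrow prior boxes, $\rho_{\rm wor}=\rho_{\rm opt}$ for all prices and budgets.*

(b) *If $T\le\kappa^-(S)$, then for almost every regular $(\boldsymbol\gamma,C)$ we have $\rho_{\rm wor}>\rho_{\rm opt}$ for every prior box, even if $\mathbf p(0)$ is known.*

*Proof.* Part (a) follows from Lemma 2, because a narrow box leaves $\Delta=\{B\}$.

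For (b), let $U$ attain $\kappa^-(S)$. Vary only the rates entering $U$, and require $p_i(t)$ to stay fixed for $i\in\partial U$ and $1\le t\le T$. Near a generic outbreak, this defines a manifold of dimension at least
$$
\sum_{i\in U}\nu_i-T|\partial U|\ge|U|.
$$
By Lemma 4, its points near $B$ lie in $\Delta$.

If a tangent vector has the form (2), then $\phi_i=\phi_j$ on every edge entering a node $i\notin U$. Strong connectivity implies that $\boldsymbol\phi$ is determined by its values on $U$. Since constants give $H=0$, such vectors span at most $|U|-1$ dimensions. Hence some tangent vector $H$ is not of the form (2). By Lemma 9, there is a null set $\mathcal Z$, independent of the prior box, such that
$$
\sup_{B'\in\Delta}\rho(B'+\operatorname{diag}\mathbf d)>\rho(B+\operatorname{diag}\mathbf d)\qquad\text{for all }\mathbf d\notin\mathcal Z.
$$

Suppose that $\rho_{\rm wor}=\rho_{\rm opt}$ for a regular pair. A minimizer $\mathbf d$ of the robust problem exists by lower semicontinuity. It also attains $\rho_{\rm opt}$, so it is interior and belongs to $\mathcal Z$. Since $\partial\rho/\partial d_i>0$, the budget is exhausted, and for some multiplier $\mu>0$,
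$$
\gamma_i=-\frac{\partial\rho/\partial d_i}{\mu\,g_i'(d_i)},\qquad C=\sum_i\gamma_ig_i(d_i).
$$
Thus $(\boldsymbol\gamma,C)$ lies in the image of $\mathcal Z\times(0,\infty)$ under a $C^1$ map between spaces of dimension $n+1$. This image is null. ∎

**Corollary 11.** *Assume that all in-degrees are at least two, or that every edge has a reverse edge. Suppose that, for a generic outbreak, $k$ sensors and horizon $T$ give $\rho_{\rm wor}=\rho_{\rm opt}$ on a set of regular pairs of positive measure. Then*
$$
T_{\rm id}(S)+1\le(1+\ln k)(3T+4),
$$
*and some $S'\supseteq S$ with at most $2k$ sensors has $T_{\rm id}(S')+1\le6T+8$.*

*Proof.* Theorem 10(b) gives $T>\kappa^-$. Under either assumption, $\sum_{i\in U}\nu_i\ge2(|U|-|\partial U|)$. In the second case, this is because every component induced on $U$ meets $\partial U$. It follows that $\kappa\le3\kappa^-+4$, and Theorem 8 applies. ∎

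*Remark 12.* With a hidden node, the exact nonlinear constraints are essential. In the linearized model, rescaling a hidden coordinate changes $B$ without changing the data. The convex superset used in [1] restricts only edges whose two endpoints are sensors. Any other rate can be raised to its prior upper bound, so the relaxed value exceeds $\rho_{\rm opt}$ for every $T$.

## IV. Examples

Except in the first example, all links below are two-way, with separate rates in the two directions. We write $\nu_{\max}$ for the largest in-degree.

*One sensor, or all.* On any network, a single sensor has $T_{\rm id}=|\mathcal E|+n-1$, wherever it is placed. If $S=\mathcal V$, then $T_{\rm id}=\nu_{\max}$ and $\kappa^-=\nu_{\max}-1$. The two parts of Theorem 10 then meet exactly, at a horizon set by the largest in-degree.

*Well-connected networks.* If the underlying undirected graph is $k$-connected, then $N/k>n\ge\nu_{\max}+1$. We may apply Proposition 13(b) with nearly equal targets. For *every* placement of $k$ sensors,
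$$
\lceil N/k\rceil\le T_{\rm id}+1\le\lceil N/k\rceil+\nu_{\max}.
$$

*Hub and spokes.* Consider a star whose hub is one of the $k$ sensors. The hub and the hidden spokes form a region with one boundary node. Lemma 4 and Proposition 5 give $T_{\rm id}+1=n+2(n-k)$. Observing every node saves less than a factor of three.

*Lattices.* Place $k=r^2\ge4$ sensors on a square torus whose side is a proper multiple of $r$. Evenly spaced sensors give $T_{\rm id}+1=5n/k$. If they fill an $r\times r$ block, take $U$ to be the complement of the interior of the block. This gives $T_{\rm id}+1\ge5(n-k)/(4\sqrt k)$.

*The logarithm is needed.* Put sensors on the $k=2^L$ leaves of a complete binary tree. Demands are at most 4, and splitting the flow equally between children keeps all loads at most 8. Thus $\kappa\le8$. A rate entering the root cannot affect a leaf before time $L+1$, so $T_{\rm id}\ge1+\log_2k$.

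## V. Conclusions

One cut ratio describes the exchange between sensors and observation time in the networked SIS model. It is accurate to a factor of $1+\ln k$ for a fixed sensor set, and to a factor of two if the number of sensors may be doubled. On the networks covered by Corollary 11, exactly optimal robust allocation is not substantially cheaper than identification.

These results concern exact data and generic parameters, so they need not apply to the homogeneous values simulated in [1]. They do not exclude the early *near*-optimality observed there, and reconstruction can be ill-conditioned [4]. We have not shown that the finitely many remaining networks reduce to one under a wide prior, nor found an exact formula for $T_{\rm id}$ on every graph.

## Appendix

### A. The Confluent Flow Theorems

A routing is *confluent* if each node other than a sink sends all its flow along one edge. With positive demands, the nodes draining to each sink form a catchment partition, and the weight of a part is the load of its sink. Both results below are due to Chen et al. [11]. We quote the second in the form given in [12, Theorem 1.2].

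**Proposition 13.** (a) *If a directed graph with $k$ sinks has a routing of maximum load $c$, then it has a confluent routing of maximum load at most $(1+\ln k)c$.*

(b) *Let an undirected $k$-connected graph have positive integer node weights $w$ and distinct terminals $s_1,\dots,s_k$. Let integers $W_j\ge w(s_j)$ sum to the total weight. Then the nodes can be partitioned into connected sets $V_j\ni s_j$ with $w(V_j)\le W_j+\max_vw(v)-1$.*

### B. Proof of Proposition 5

We exhibit a nonzero Jacobian minor. Since minors are polynomials, we may evaluate them at nonphysical parameters, including formal power series. We first find a limit in which the Jacobian is block diagonal, and then show that each block is nonsingular.

**Step 1: Ordering the nodes.** For each hidden $i\in V_s$, choose a *parent* $\pi(i)$, the next node on a shortest path from $i$ to $s$ inside $V_s$. The edges $i\to\pi(i)$ are *tree edges*. Nodes with the same parent are *siblings*, and a *leaf* is a hidden node without children.

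Number the nodes $1,\dots,n$ as follows. Take the sensors first, and then the hidden non-leaves by nondecreasing depth. Finally take the leaves, each time choosing one with an already numbered in-neighbor. Strong connectivity makes this possible. Note that $\pi(i)<i$.

Call a hidden node $i$ *driven* if it has an in-neighbor smaller than $i$. In that case let $h(i)$ be such an in-neighbor, chosen to be a sibling if possible. An undriven hidden node $i$ is not a leaf, and we let $h(i)$ be its smallest child.

**Step 2: Decoupling the parts.** Introduce *scales* $m_i$, and put $X_i=m_ip_i$, $b_{il}=\beta_{il}/m_l$, and $a_i=1-\delta_i^0$. Then (1) becomes
$$
X_i^+=a_iX_i+(m_i-X_i)(1-\Pi_i),\qquad \Pi_i=\prod_{l\in\mathcal N_i}(1-b_{il}X_l),
$$
where $+$ denotes the next time step. We vary all initial values $X_i(0)$, the scales of hidden nodes, and the rates $b_{il}$ of non-tree edges. As before, $b_{il}$ is owned by $i$. Each part has as many tree edges as hidden nodes, so $V_s$ owns exactly $w(V_s)$ of these quantities.

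Let $J$ be the square Jacobian of the outputs $X_s(t)$, for $s\in S$ and $0\le t<w(V_s)$, with respect to these quantities. It suffices to show that $\det J$ is a nonzero polynomial. Indeed, it is then nonzero at a real point with all $m_i\ne0$. The scales of sensors are not varied, so the chain rule shows that $\Phi_{S,T}$ has rank $N$ there for $T+1=\max_s w(V_s)$.

Write $\xi_i,\theta_i,\eta_{il}$ for the variations of $X_i,m_i,b_{il}$. Thus $\theta_s=0$ at sensors and $\eta_{il}=0$ on tree edges. Let $\Pi_{il}$ be $\Pi_i$ with the factor $l$ omitted. At $\mathbf m=\mathbf 0$,
$$
\xi_i^+=(a_i-1+\Pi_i)\xi_i+\theta_i(1-\Pi_i)-X_i\sum_{l\in\mathcal N_i}\Pi_{il}(b_{il}\xi_l+\eta_{il}X_l).
$$
Set $b_{il}=\varepsilon^{l-i}$ if $l$ is a child of $i$. For driven $i$, set $b_{i,h(i)}=b_i$, an indeterminate. Set all other rates to zero. Rescale rows and columns of $J$ by substituting
$$
\xi_i\to\varepsilon^{-i}\xi_i,\qquad \eta_{il}\to\varepsilon^{-i}\eta_{il},\qquad \theta_i\to\varepsilon^{-i}\theta_i/b_{i,h(i)}.
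$$
The resulting equations are polynomial in $\varepsilon$. For driven $i$, the term in $\xi_{h(i)}$ acquires the factor $\varepsilon^{i-h(i)}$, which vanishes at $\varepsilon=0$. For every hidden $i$, the quotient $(1-\Pi_i)/b_{i,h(i)}$ equals $X_{h(i)}$ at $\varepsilon=0$. For undriven $i$, this uses that $h(i)$ is the smallest child.

At $\varepsilon=0$ we therefore obtain $X_i^+=A_iX_i$ and
$$
\xi_i^+=A_i\xi_i+\theta_iX_{h(i)}-X_i\Big(\Pi_i\sum_{l:\,\pi(l)=i}\xi_l+\sum_{l\in\mathcal N_i}\eta_{il}\Pi_{il}X_l\Big). \tag{3}
$$
Here $A_i=a_i-b_iX_{h(i)}$ and $\Pi_i=1-b_iX_{h(i)}$, with $b_i=0$ unless $i$ is driven. Terms involving $h(i)$ are absent at sensors. Also, $\Pi_{il}=1$ if $l=h(i)$, and $\Pi_{il}=\Pi_i$ otherwise.

In (3), variations travel only along tree edges. The limiting Jacobian is thus block diagonal, with one block for each part. Fix a part $V_s$. It remains to show that the determinant of its block is not identically zero.

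**Step 3: Formal solutions.** Let $\mathbb F$ be the field of rational functions over $\mathbb Q$ in the $a_i$ and the indeterminates $b_i$. On $\mathbb F[[z_1,\dots,z_n]]$, define
$$
(\sigma f)(z)=f(a_1z_1,\dots,a_nz_n).
$$
Distinct monomials are eigenvectors of $\sigma$ with distinct eigenvalues. Hence $\sigma-1$ is invertible on series without constant term, and $\sigma-a_i$ is invertible on multiples of $z_l$ for $l\ne i$. "Lowest monomial" refers to a fixed graded monomial order.

Solving in the order of the nodes, and degree by degree, gives series $X_i=z_iE_i$ with $\sigma X_i=A_iX_i$. Each $E_i$ has constant term 1 and involves only $z_1,\dots,z_{i-1}$. For $f$ without constant term, put
$$
L_if=-X_i(\sigma-1)^{-1}(f/A_i).
$$
Then $\xi=L_if$ solves $\sigma\xi=A_i\xi-X_if$. Its lowest monomial is $z_i$ times that of $f$. It is divisible by $z_i$ and by every variable that divides $f$.

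To each varied quantity owned by $i\in V_s$, we attach a solution of (3), with $\sigma$ as the time shift:

- For the initial value of $i$, take $\xi_i=X_i$.
- For a non-tree edge $l\to i$, take $\eta_{il}=1$ and $\xi_i=L_i(\Pi_{il}X_l)$.
- For the scale of a hidden $i$, take $\theta_i=1$ and $\xi_i=\sum_{r\ge0}(-b_i)^r\psi_r$, where
$$
\psi_0=(\sigma-a_i)^{-1}X_{h(i)},\qquad \psi_{r+1}=(\sigma-a_i)^{-1}(X_{h(i)}\psi_r).
$$
The lowest monomial of $\psi_r$ is $z_{h(i)}^{r+1}$.

In each case, continue along the tree path from $i$ to $s$ by $\xi_{\pi(v)}=L_{\pi(v)}(\Pi_{\pi(v)}\xi_v)$, and set all other variations to zero. Call $\xi_s$ the *signature* of the quantity.

It suffices to prove that the $w(V_s)$ signatures are linearly independent over $\mathbb F$. To see this, evaluate the block at the initial state $(X_1,\dots,X_n)$. For each signature $f$, the vector $(\sigma^tf)_{0\le t<w(V_s)}$ lies in its column span. Independent signatures have linear combinations $f_1,\dots,f_{w(V_s)}$ with distinct lowest monomials $z^{\alpha_r}$. The coefficient of $\prod_rz^{\alpha_r}$ in $\det[\sigma^tf_r]$ is a nonzero multiple of the Vandermonde determinant in the distinct elements $a^{\alpha_r}$. The block is then nonsingular.

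Assign the *level* $i$ to the initial value of $i$, the level $\max(i,l)$ to the edge $l\to i$, and the level $\max(\pi(i),h(i))$ to the scale of $i$. The construction gives the following property.

> A signature of level $j$ is divisible by $z_j$ and involves only $z_1,\dots,z_j$. Its coefficients are polynomials in $b_1,\dots,b_j$ over $\mathbb Q(a)$, except that the scale of a driven node $i$ also involves $b_i$.

Suppose now that the signatures satisfy a nontrivial linear relation over $\mathbb F$.

**Step 4: Scales of driven nodes.** Let $i\in V_s$ be driven, so that its scale has level less than $i$. Set $z_l=0$ for all $l\ge i$. This removes the signatures of level at least $i$ and leaves the others unchanged. Among those left, only the scale of $i$ involves $b_i$. Its signature is $\sum_r(-b_i)^rf_r$, where the $f_r$ are free of $b_i$ and have strictly increasing lowest degrees.

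If this signature occurred in the relation, we could solve for it and expand the coefficients as Laurent series in $b_i$. Every $f_r$ would then lie in the span of the finitely many other surviving signatures. This is impossible, because the $f_r$ are linearly independent. Hence no scale of a driven node occurs in the relation.

**Step 5: The remaining signatures.** Let $j$ be the smallest level occurring in the relation. Setting $z_l=0$ for $l>j$ leaves a nontrivial relation among the remaining signatures of level $j$. We show that these are independent after the specialization $b_l=0$ for all $l\ne j$. This implies independence before specialization, and gives a contradiction.

Let $Z_i$ be the product of the variables on the tree path from $i$ to $s$, endpoints included. The possible signatures are listed below.

| Quantity | Condition | Lowest monomial |
|---|---|---|
| Initial value of $j$ | $j\in V_s$ | $Z_j$ |
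| Non-tree edge $j\to i$ | $i\in V_s$, $i<j$ | $z_jZ_i$ |
| Scale of undriven $i$ | $i\in V_s$, $h(i)=j$ | $z_jZ_{\pi(i)}$ |
| Edge $l\to j$ | $j\in V_s$, $l<j$ | $z_lZ_j$ |

The monomials in the first three rows are distinct. Indeed, $j\to\pi(j)$ is a tree edge, and there is no edge $j\to\pi(\pi(j))$ because tree paths are shortest. The only possible coincidence is therefore $z_lZ_j=z_jZ_i$. It occurs exactly when $i=l$ is a smaller sibling of $j$, joined to $j$ in both directions.

In that case $j$ is driven and $h=h(j)$ is a sibling of $j$. After specialization, $E_j$ is a series in $z_h$ alone:
$$
E_j=1+ez_h+\cdots,\qquad e=\frac{b_j}{a_j(1-a_h)}.
$$
The variation $\xi_l$ for the edge $j\to l$ and the variation $\xi_j$ for the edge $l\to j$ are nonzero multiples of series $z_jz_l(1+cz_h+O(z_h^2))$. The respective values of $c$ are
$$
c_1=e\,\frac{a_j-1}{a_ja_h-1},\qquad
c_2=e+b_j\Big(\frac1{a_j}-\mathbf 1_{l\ne h}\Big)\frac{a_l-1}{a_la_h-1}.
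$$
These rational functions differ. At $a_j=1$ we have $c_1=0$, whereas $c_2=b_j/(1-a_h)$ for $l\ne h$ and $c_2=2b_j/(1-a_h^2)$ for $l=h$.

Both variations reach $s$ through the same linear operator, starting at their common parent. A combination of the two signatures therefore has lowest monomial $z_hz_lZ_j$. Replace one signature in each coinciding pair by this combination.

The new monomials are distinct for distinct $l$. They differ from those in the first and fourth rows by degree. They are not of the form $z_jZ_i$, since $z_hz_lZ_{\pi(j)}$ has two factors at the same depth. All lowest monomials are now distinct, so the signatures are independent.

Thus every block has a nonzero determinant. The rescaled $\det J$ is nonzero at $\varepsilon=0$, and the proposition follows. ∎

### C. Proof of Lemma 9

We first show that $H$ preserves all principal minors of $B$ to first order. Put $\chi(\mathbf y)=\det(\operatorname{diag}\mathbf y-B)$, and let $\chi_H$ be its derivative in the direction $H$. The Perron root is analytic, so the assumed vanishing holds for all $\mathbf d\in\mathbb R^n_{++}$. Differentiating the characteristic equation shows that both $\chi$ and $\chi_H$ vanish at the points
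$$
\mathbf y(\mathbf d)=\rho(B+\operatorname{diag}\mathbf d)\,\mathbf 1-\mathbf d.
$$
The derivative of this map is a rank-one perturbation of $-I$, so its image contains a manifold of dimension $n-1$.

The polynomial $\chi$ is irreducible. It has degree one in each variable, so a factorization would split the variables into two sets. Comparing leading coefficients, the factors would be proportional to the corresponding principal minors of $\operatorname{diag}\mathbf y-B$. At $\mathbf y(\mathbf d)$, all proper principal minors are positive by the Perron–Frobenius theorem, while $\chi=0$. This rules out a factorization.

Hence $\chi$ divides $\chi_H$. Since $\deg\chi_H<n$, we get $\chi_H=0$, and every principal minor of $B$ has zero derivative along $H$.

For $K\subseteq\mathcal V$, let $c_K$ be the sum, over directed cycles with vertex set $K$, of the products of their rates. The principal minor on $K$ is $\pm c_K$ plus a polynomial in the $c_{K'}$ with $K'\subsetneq K$. By induction, every $c_K$ has zero derivative along $H$.

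We claim that the differentials $dc_K$ generically span at least $|\mathcal E|-n+1$ dimensions. A strongly connected graph can be built from one vertex by adding that many directed ears, so it suffices to show that each ear raises the rank. Suppose an ear from $u$ to $v$, with first edge $e$, is added to a strongly connected graph $\mathcal G'$. Let $K$ consist of the vertices of the ear and of a shortest path from $v$ to $u$ in $\mathcal G'$.

There is a cycle with vertex set $K$, and every such cycle uses $e$. This is clear if the ear has an internal vertex. Otherwise, a cycle avoiding $e$ would contain a path from $v$ to $u$ in $\mathcal G'$. By minimality, that path visits all of $K$, and so the cycle must close with $e$ after all.

Now evaluate at $\beta_e=0$, with the other rates generic. Then $dc_K$ is a nonzero multiple of $d\beta_e$, and the differentials of the cycle sums of $\mathcal G'$ are unchanged modulo $d\beta_e$. The rank increases, which proves the claim.

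The common kernel of the $dc_K$ thus has dimension at most $n-1$. It contains the $(n-1)$-dimensional space (2), and so equals it. ∎
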